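# On Everywhere Consistent Bayes Estimates for Infinitely Many Multinomial Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A die with countably many sides is rolled repeatedly. Call a prior consistent if, whatever the true probabilities may be, the posterior converges to them almost surely. A necessary and sufficient condition is given: entropy neighborhoods must keep more than exponentially small mass after the prior is updated on the outliers and a short pilot sample. Such consistency cannot be slow. Every consistent prior satisfies the Diaconis–Freedman bound on the posterior odds, asymptotically and almost surely, with the same sharp exponent as for a coin. For a prior of full support, the set of parameters where consistency fails is empty or infinite dimensional. In the other direction, the consistent priors do not form a Borel set; and for any sample sequence with infinitely many distinct values, some consistent prior has Bayes estimates which, along that sequence, keep returning to the point mass at side 1.

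## 1. Introduction

The subject of this paper is the class of priors whose Bayes estimates are consistent at every value of the parameter. For a die with finitely many sides, this is the class of priors with full support. Diaconis and Freedman (1988) measured the support by "$\phi$-positivity," and showed that the posterior odds on a ball of radius $h$ around the empirical frequencies grow at least like

$$e^{n(1-\epsilon)g(h)}. \tag{1.1}$$

The exponent $g(h)$ is sharp, and does not involve the prior or the number of sides.

With infinitely many sides, full support is not enough (Freedman, 1963). There are two classical sufficient conditions: the prior may charge all entropy neighborhoods of the true parameter, or it may be tail-free with full support. This leaves two questions. Which priors are consistent? And how much of the finite theory holds for them?

The answer to the second question is that (1.1) comes free. Assume only that the Bayes estimates converge almost surely at every parameter. No rate is assumed, there is no uniformity, and the entropy may be infinite. Then the posterior odds almost surely exceed (1.1) for large $n$. More is true. Suppose the true die has infinitely many sides of positive probability, and consider an open hypothesis about finitely many of them. All consistent priors give this hypothesis the same posterior probability, up to factors $e^{o(n)}$. On that scale, every consistent prior is tail-free.

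This leads to an answer to the first question. A prior is consistent if and only if it is "durably positive" at every parameter: roughly, its positivity must survive updating on the outliers. Both classical conditions are special cases.

The criterion has to be checked at every parameter, and the conclusions allow a null set of sample sequences. Neither feature can be removed. The consistent priors form a complete coanalytic set, so no Borel condition on the prior is equivalent to consistency. And a sample sequence with infinitely many values, however regular it looks, can be put into the null set of some consistent prior.

All results are for a countable sample space and almost sure consistency. The criterion is necessary for consistency at all parameters; at a single parameter, only sufficiency is claimed.

Section 2 states the main theorems, and section 3 explains the idea. Section 4 has a convexity lemma, and section 5 the proofs. The impossibility theorems are stated in section 6 and proved in section 7. Section 8 relates the criterion to the classical conditions.

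**History.** Doob (1949) proved consistency off a set of parameters of prior measure zero. Freedman (1963) asked how to make that set empty for the infinite die. He gave a counterexample, an entropy condition, and the tail-free priors; see also Fabius (1964). The general entropy condition is due to Schwartz (1965). Inconsistency is generic in the sense of category (Freedman, 1965), and occurs for mixtures of Dirichlets (Freedman and Diaconis, 1983). Diaconis and Freedman (1986) review the subject.

Barron (1988) characterized exponential convergence of posterior probabilities, assuming a lower bound of Schwartz's type on the marginal likelihood. Kleijn (2021) replaces the entropy condition by remote contiguity. No such lower bound is assumed here. Ganesh and O'Connell (1999, 2000) found the exact posterior exponents for finite dice and for Dirichlet priors. Fudenberg, Lanzani and Strack (2023) extend (1.1) to priors without full support.

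As to method, the Poisson embedding is standard (Karlin, 1967), and the change of measure in section 4 is the one in the Gärtner–Ellis theorem (Dembo and Zeitouni, 1998, sec 2.3). Section 7 builds on Freedman's device of components which die when a new side turns up. The model for Theorem (6.1) is the theorem of Ajtai and Kechris (1987) on everywhere convergent Fourier series.

## 2. The theorems for the infinite die

Let $S$ be the set of probabilities on $\{1,2,\ldots\}$, with the distance

$$\|q-\theta\|=\sup_A|q(A)-\theta(A)|=\sum_i(\theta_i-q_i)^+ .$$

Convergence in $S$ is the same as convergence of each coordinate. The true parameter will be $\theta$, and $q$ is the variable of integration. Under $P_\theta$, the rolls $X_1,X_2,\ldots$ are independent with law $\theta$. Side $i$ turns up $N_i$ times in the first $n$ rolls, and $p_n=(N_i/n)$.

A prior $\mu$ is a probability on $S$. The posterior is $\mu_n(dq)\propto\prod_i q_i^{N_i}\,\mu(dq)$, and the Bayes estimate $\hat\theta_n$ is its mean. Any assertion about a posterior includes the assertion that its normalizing constant is positive. Say $\mu$ is "consistent at $\theta$" if $\mu_n$ converges weakly to point mass at $\theta$, $P_\theta$-almost surely. Say $\mu$ is "consistent" if this holds at all $\theta\in S$.

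The relative entropy and its partial sums are

$$K(\theta,q)=\sum_i\theta_i\log\frac{\theta_i}{q_i},\qquad K_k(\theta,q)=\sum_{i\le k}\theta_i\log\frac{\theta_i}{q_i}. \tag{2.1}$$

Terms with $\theta_i=0$ vanish. For $0<h<1/2$, the exponent of Diaconis and Freedman is

$$g(h)=\inf\Big\{u\log\frac uv+(1-u)\log\frac{1-u}{1-v}:\ u,v\in[0,1],\ |u-v|\ge h\Big\}. \tag{2.2}$$

They show that $g(h)>2h^2$. Also, $g$ is left continuous, because the function being minimized is lower semicontinuous on a compact square. Let $R(n,h)\le\infty$ be the posterior odds on $\{q:\|q-p_n\|<h\}$.

Two definitions are needed. Fix $\theta$ and a finite nonempty set $I$ of sides with $\theta_i>0$. Let $\tau=1-\theta(I)$. For $b\in(0,\infty)^I$, write $|b|=\sum b_i$, and define a reweighted die $\theta^b$ by

$$\theta^b_i=\frac{b_i}{|b|+\tau}\ \text{ for } i\in I,\qquad \theta^b_i=\frac{\theta_i}{|b|+\tau}\ \text{ for } i\notin I. \tag{2.3}$$

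The usual choice of $I$ is $I_k=\{i\le k:\theta_i>0\}$, and then $\tau=\tau_k=\sum_{i>k}\theta_i$.

(2.4) **Definition.** A set $E\subset S$ is "thin" if, for every $\theta$, there are arbitrarily large $k$ such that $\{b:\theta^b\notin E\}$ is dense in $(0,\infty)^{I_k}$.

The "$k$-skeleton" of $X_1,\ldots,X_n$ consists of the $X_j$ with $j\le n/k$ or $X_j>k$: a pilot sample, and the outliers. For large $k$, this is a small fraction of the data. Let $\nu_{n,k}$ be the posterior obtained by treating the skeleton as an ordinary sample.

(2.5) **Definition.** The prior is "durably positive at $\theta$" if, for every $h>0$,

$$\lim_{k\to\infty}\ \liminf_{n\to\infty}\ \frac1n\log\nu_{n,k}\{q:K_k(\theta,q)<h\}=0\qquad P_\theta\text{-almost surely.}$$

(2.6) **Theorem.** For any prior $\mu$ on $S$, the following are equivalent.

a) $\mu$ is consistent.

b) For every $\theta$, $\hat\theta_n\to\theta$ $P_\theta$-almost surely.

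c) $\mu$ is consistent at every $\theta$ outside a thin set.

d) $\mu$ is durably positive at every $\theta$.

e) For every $\theta$ and every $h\in(0,1/2)$,

$$\liminf_{n\to\infty}\frac1n\log R(n,h)\ge g(h)\qquad P_\theta\text{-almost surely.}$$

The next theorem gives exact exponents. Let $q_I=(q_i)_{i\in I}$, a point of $\Delta=\{x\in[0,1]^I:\sum x_i\le1\}$. For $x\in\Delta$, put $x_0=1-\sum x_i$. For $a\in(0,\infty)^I$, put $\bar a=a/(|a|+\tau)\in\Delta$ and

$$J(a,x)=\sum_{i\in I}a_i\log\frac{\bar a_i}{x_i}+\tau\log\frac{\bar a_0}{x_0}. \tag{2.7}$$

The last term is omitted if $\tau=0$. This is $|a|+\tau$ times a relative entropy. So $J(a,\cdot)$ is nonnegative, is continuous with values in $[0,\infty]$, and vanishes only at $\bar a$. In particular, $J(\theta_I,q_I)$ is $K(\theta,q)$ computed with the sides outside $I$ lumped together.

(2.8) **Theorem.** Let $\mu$ be consistent. Let $\theta$ have infinite support, and let $I$ be a finite nonempty subset of the support. Then $P_\theta$-almost every sample sequence has the following property. For each $n$, replace the counts $N_i$ with $i\in I$ by any nonnegative integers $N_i'$, subject only to $N_i'/n\to a_i\in(0,\infty)$. Let $\mu_n'$ be the resulting posterior. For every nonempty relatively open $B\subset\Delta$,

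$$\lim_{n\to\infty}\frac1n\log\mu_n'\{q_I\in B\}=-\inf_{x\in B}J(a,x).$$

The unaltered sample is the case $a=\theta_I$. The limit does not involve the prior, and the rolls outside $I$ enter only through their total. The null set does not depend on the alterations.

(2.9) **Corollary.** In (2.6e), $g(h)$ is best possible, for each consistent prior.

(2.10) **Corollary.** Suppose $\mu$ charges every nonempty open set. The set of $\theta$ at which $\mu$ is inconsistent is either empty or of infinite Hausdorff dimension.

## 3. Heuristics

Suppose the posterior converges at $\theta$, but slowly: say it leaves mass $e^{-o(n)}$ on $\{q_1>\theta_1+h\}$. Pad the sample with $\delta n$ extra 1's. This multiplies the posterior by $q_1^{\delta n}$. Relative to a small neighborhood of $\theta$, the stray mass gains an exponential factor, and takes over.

But the padded sample looks like an honest sample from another die, whose first side is a little heavier than $\theta_1$. If $\delta$ is much smaller than $h$, the posterior is in the wrong place for that die. So slow convergence at one parameter is inconsistency at another.

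To get the exponent, hold the rolls outside $I$ fixed, and let the counts in $I$ be $nc$. Write the marginal likelihood as $e^{nL_n(c)}$. Then $L_n$ is convex, and its gradient is the posterior mean of $\log q_I$. Consistency at $\theta^c$ suggests that the gradient is nearly $\log\bar c$. This determines $L_n$ up to an additive constant, and the constant cancels from every posterior probability. That is why the entropy of the tail does not matter. Since $L_n$ is convex, a dense set of $c$'s is enough.

## 4. The convexity lemma

Nothing in this section is random. Fix $I$ and $\tau\ge0$. Let $\rho_n$ be finite measures on $\Delta$, each charging $\{x:x_i>0\text{ for all }i\in I\}$. For $c\in(0,\infty)^I$, define

$$L_n(c)=\frac1n\log\int\prod_{i\in I}x_i^{nc_i}\,\rho_n(dx),\qquad \pi_{n,c}(dx)=e^{-nL_n(c)}\prod_{i\in I}x_i^{nc_i}\,\rho_n(dx).$$

By Hölder's inequality, $L_n$ is convex.

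(4.1) **Lemma.** Suppose that for each $b$ in a dense subset $D$ of $(0,\infty)^I$ there is a sequence $b_n\to b$ such that $\pi_{n,b_n}$ converges weakly to point mass at $\bar b$. Let $a_n\to a\in(0,\infty)^I$.

a) For closed $F\subset\Delta$, $\ \limsup\frac1n\log\pi_{n,a_n}(F)\le-\inf_FJ(a,\cdot)$.

b) If $\tau>0$ and $B\subset\Delta$ is nonempty and relatively open, $\ \lim\frac1n\log\pi_{n,a_n}(B)=-\inf_BJ(a,\cdot)$.

**Proof.** Write $\log x=(\log x_i)_{i\in I}$. Let

$$G(c)=\sum_{i\in I}c_i\log c_i-(|c|+\tau)\log(|c|+\tau),$$

so $\nabla G(c)=\log\bar c$. The main step is to show that

$$L_n(c_n)-L_n(a_n)\to G(c)-G(a)\quad\text{whenever } a_n\to a,\ c_n\to c \text{ in }(0,\infty)^I. \tag{4.2}$$

For $b\in D$, let $b_n$ be the sequence in the hypothesis. If $c_n\to c$, then

$$e^{n[L_n(c_n)-L_n(b_n)]}=\int e^{n(c_n-b_n)\cdot\log x}\,\pi_{n,b_n}(dx).$$

Restrict the integral to a small neighborhood of $\bar b$, whose measure tends to 1. This gives

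$$\liminf\,[L_n(c_n)-L_n(b_n)]\ge(c-b)\cdot\nabla G(b).$$

Apply this inequality to each link of a chain $b=b^0,b^1,\ldots,b^r=c$, with $b^0,\ldots,b^{r-1}\in D$, and add. The right side is $\sum_j(b^{j+1}-b^j)\cdot\nabla G(b^j)$. Take $r$ large, and then take the $b^j$ close to equally spaced points on the segment from $b$ to $c$. The sum is arbitrarily close to $G(c)-G(b)$. Thus

$$\liminf\,[L_n(c_n)-L_n(b_n)]\ge G(c)-G(b). \tag{4.3}$$

If $b,b'\in D$, then (4.3) applies in both directions, so $L_n(b_n')-L_n(b_n)\to G(b')-G(b)$.

A general $c$ is interior to an arbitrarily small simplex with vertices $v^j\in D$. For large $n$, $c_n$ is in the convex hull of the $v_n^j$, so $L_n(c_n)\le\max_jL_n(v^j_n)$. Therefore

$$\limsup\,[L_n(c_n)-L_n(b_n)]\le\max_jG(v^j)-G(b).$$

Shrink the simplex and use (4.3), to get $L_n(c_n)-L_n(b_n)\to G(c)-G(b)$. Subtracting the same relation for $a_n$ proves (4.2).

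Now for any fixed $c$,

$$\pi_{n,a_n}(dx)=\exp\big\{n[L_n(c)-L_n(a_n)+(a_n-c)\cdot\log x]\big\}\,\pi_{n,c}(dx). \tag{4.4}$$

*Claim a).* By compactness, it suffices to show the following. If $y\in\Delta$ and $z<J(a,y)$, then $y$ has a neighborhood $V$ with $\limsup\frac1n\log\pi_{n,a_n}(V)\le-z$.

If $y_i=0$ for some $i\in I$, take $c=a/2$. For large $n$, every term of $(a_n-c)\cdot\log x$ is nonpositive, and the $i$th is at most $\frac14a_i\log x_i$. This is as negative as required on a small $V$, so (4.2) and (4.4) apply.

Otherwise, $\log x$ is continuous at $y$. By (4.2) and (4.4), it is enough to find $c$ with

$$\Psi(c)=G(c)-G(a)+(a-c)\cdot\log y<-z.$$

There are three cases.

- If $\tau>0$ and $y_0>0$, then $\Psi(c)=J(c,y)-J(a,y)$. Take $c=\tau y/y_0$. Then $\bar c=y$, and $\Psi(c)=-J(a,y)$.
- If $\tau>0$ and $y_0=0$, take $c=sy$. Then $G(c)-c\cdot\log y=s\log s-(s+\tau)\log(s+\tau)$, which tends to $-\infty$ as $s\to\infty$.
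- If $\tau=0$, let $c\to0$. Then $\Psi(c)\to-G(a)+a\cdot\log y=-J(a,y)$.

*Claim b).* The upper bound follows from a), since $J(a,\cdot)$ has the same infimum over $B$ and its closure. For the lower bound, take $y\in B$ with $J(a,y)<\infty$. Then $y_0$ and all the $y_i$ are positive. Let $c=\tau y/y_0$. By a), $\pi_{n,c}$ converges to point mass at $\bar c=y$. Integrate (4.4) over a small neighborhood of $y$ inside $B$, to get

$$\liminf\frac1n\log\pi_{n,a_n}(B)\ge\Psi(c)=-J(a,y).\qquad\square$$

## 5. Proofs for the infinite die

**The coupling**

Fix $\theta$ and $I$. Let $\xi_1,\xi_2,\ldots$ be independent Poisson processes of rate 1. Label the jumps of $t\to\xi_i(\theta_it)$ by $i$, and read all the labels in order of time. They are independent with law $\theta$, and will serve as $X_1,X_2,\ldots$. Let $T_n$ be the time of the $n$th jump. Then $N_i=\xi_i(\theta_iT_n)$, and $T_n/n\to1$ almost surely.

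For $b\in(0,\infty)^I$, do the same with $\xi_i(b_it)$ in place of $\xi_i(\theta_it)$ for $i\in I$. These labels are independent with law $\theta^b$. Call the ones which arrive by time $T_n$ the "$b$-sample." It is an initial segment of a $\theta^b$-sequence, and its length tends to infinity. So any almost sure limit under $P_{\theta^b}$ holds along the $b$-samples.

Outside $I$, the $b$-sample has the same counts as $X_1,\ldots,X_n$. Inside $I$, its counts are $nb_n$, where $b_n=(\xi_i(b_iT_n)/n)_{i\in I}\to b$ almost surely.

Let $\rho_n$ be the image of the measure $\prod_{i\notin I}q_i^{N_i}\,\mu(dq)$ under $q\to q_I$. If the counts in $I$ are replaced by positive integers $nc_i$, the posterior law of $q_I$ is $\pi_{n,c}$.

(5.1) **Lemma.** Suppose $\mu$ is consistent at $\theta^b$ for a dense set of $b$. Almost surely, the $\rho_n$ satisfy the hypotheses of section 4 and of (4.1), from some $n$ on.

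**Proof.** Let $D$ be a countable dense set of such $b$. Almost surely, for every $b\in D$, the posterior given the $b$-sample is defined and converges to point mass at $\theta^b$. For large $n$ all coordinates of $b_n$ are positive. So $\rho_n$ charges the set where all $x_i>0$. And $\pi_{n,b_n}$ converges to point mass at $\theta^b_I=\bar b$. $\square$

**The proof of (2.8)**

Here $\tau>0$. Use (5.1) and (4.1b), with $a_n=(N_i'/n)_{i\in I}$. $\square$

**The proof of (2.6)**

The plan is a) ⇒ c) ⇒ e) ⇒ b) ⇒ a), and then a) ⇔ d). The first implication is trivial. So is e) ⇒ b), because $p_n\to\theta$ almost surely.

*c) implies e).* Fix $\theta$, $h$, and $0<\delta<h/2$. By (2.4), there is a $k$ with $\tau_k\le\delta$ such that (5.1) applies to $I=I_k$. In particular, $\mu_n$ is almost surely defined for large $n$, and hence for all $n$. Eventually $\|p_n-\theta\|\le\delta$. Then $\|q-p_n\|\ge h$ forces $q_I$ into the closed set

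$$F=\Big\{x\in\Delta:\sum_{i\in I}(\theta_i-x_i)^+\ge h-2\delta\Big\}.$$

For $x\in F$, lump the sides into two classes, $\{i\in I:\theta_i>x_i\}$ and the rest. Lumping cannot increase relative entropy, so $J(\theta_I,x)\ge g(h-2\delta)$. By (4.1a), almost surely,

$$\limsup\frac1n\log\mu_n\{\|q-p_n\|\ge h\}\le-g(h-2\delta).$$

Let $\delta\to0$ along a sequence. Since $g(h)>0$, the posterior mass of the ball tends to 1, and e) follows.

*b) implies a).* Fix $\theta$, a side $i$ with $\theta_i>0$, and $\eta>0$. Take $I=\{i\}$, and choose $b>\theta_i$ with $\bar b<\theta_i+\eta$. The $b$-sample consists of $X_1,\ldots,X_n$ and $r_n$ extra $i$'s, where $r_n\to\infty$ almost surely. The Bayes estimate of the $i$th coordinate after $r$ extra $i$'s is

$$e_n(r)=\int q_i^{r+1}d\mu_n\Big/\int q_i^r\,d\mu_n .$$

This is nondecreasing in $r$, by the Cauchy–Schwarz inequality. So $\int q_i^rd\mu_n=\prod_{j<r}e_n(j)\le e_n(r)^r$. By b) at $\theta^b$, $e_n(r_n)\to\bar b$. Therefore

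$$\mu_n\{q_i\ge\theta_i+\eta\}\le\Big[\frac{e_n(r_n)}{\theta_i+\eta}\Big]^{r_n}\to0.$$

Since $\eta$ is arbitrary, $\int(q_i-\theta_i)^+d\mu_n\to0$. But $\int q_i\,d\mu_n\to\theta_i$, so $\int(\theta_i-q_i)^+d\mu_n\to0$ too. Sum on $i$ by dominated convergence, to get $\int\|q-\theta\|\,d\mu_n\to0$ almost surely.

*a) implies d).* If $\theta$ has finite support and $k$ is large, the skeleton is just the pilot sample. Also, $\{K_k(\theta,\cdot)<h\}$ is a neighborhood of $\theta$. So its $\nu_{n,k}$-measure tends to 1.

Suppose $\theta$ has infinite support, and $I=I_k$ is nonempty. The skeleton is an altered sample of the kind in (2.8), with $a=\theta_I/k$. The condition $K_k(\theta,q)<h$ restricts $q_I$ to an open set containing $\theta_I$. Put $s=|a|+\tau_k$, so $s\ge1/k$ and $s\ge\tau_k$. The limit on $n$ in (2.5) is at most 0, and at least

$$-J(a,\theta_I)=|a|\log(ks)+\tau_k\log s\ \ge\ \tau_k\log\tau_k .$$

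This tends to 0 as $k\to\infty$.

*d) implies a).* This part works at one $\theta$ at a time. For $i\in I_k$, let $M_i$ be the number of $i$'s left out of the skeleton. Then $M_i/n\to(1-1/k)\theta_i$ almost surely, and

$$\mu_n(dq)\propto e^{nf_n(q)}\,\nu_{n,k}(dq),\qquad f_n(q)=\sum_{i\in I_k}\frac{M_i}{n}\log\frac{q_i}{\theta_i}.$$

On $U=\{K_k(\theta,\cdot)<h\}$, the $\log q_i$ with $i\in I_k$ are bounded. So $f_n\ge-h-o(1)$, uniformly on $U$.

For the other direction, let $H(q)=\sum_i(\sqrt{q_i}-\sqrt{\theta_i})^2$. Since $\log u\le2(\sqrt u-1)$, uniformly on $S$,

$$f_n(q)\le2\Big(1-\frac1k\Big)\sum_{i\in I_k}\big(\sqrt{\theta_iq_i}-\theta_i\big)+o(1)\le\Big(1-\frac1k\Big)\big[2\tau_k-H(q)\big]+o(1).$$

Hence, for $\eta>0$ and large $k$,

$$\limsup_n\frac1n\log\mu_n\{H\ge\eta\}\le\Big(1-\frac1k\Big)(2\tau_k-\eta)+h-\liminf_n\frac1n\log\nu_{n,k}(U).$$

Take $h=\eta/2$ and let $k\to\infty$. The right side tends to $-\eta/2$. Since $\|q-\theta\|^2\le H(q)$, the prior is consistent at $\theta$. $\square$

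**Proof of (2.9).** Let $0<u<1-h$, and take $\theta$ with infinite support and $\theta_1=u$. For small $\delta>0$, the set $\{q_1>u+h+\delta\}$ is eventually outside the ball around $p_n$. Apply (2.8) with $I=\{1\}$, and let $\delta\to0$. Almost surely,

$$\limsup\frac1n\log R(n,h)\le u\log\frac u{u+h}+(1-u)\log\frac{1-u}{1-u-h}.$$

The infimum over $u$ is $g(h)$, by symmetry and monotonicity in (2.2). $\square$

**Proof of (2.10).** If $\theta$ has finite support, $K(\theta,\cdot)$ is continuous at $\theta$, so $\mu$ is consistent there by (8.1) below. Thus every point of the exceptional set $E$ has infinite support.

If $E$ is nonempty, it is not thin, by (2.6). So there is a $\theta$, necessarily of infinite support, such that $\{b:\theta^b\in E\}$ has interior points in $(0,\infty)^{I_k}$ for all large $k$. The Lipschitz map $q\to q_{I_k}$ then carries $E$ onto a set with interior points. So $E$ has dimension at least $|I_k|$, for all large $k$. $\square$

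## 6. The impossibility theorems

For a finite die, consistency can be verified by checking the prior masses of countably many sets. Condition (2.6d) is different, since it refers to every $\theta$. The first theorem shows that something of the kind is unavoidable.

Give the space of priors the weak topology, which is Polish. A set is coanalytic if its complement is the projection of a Borel set. It is "complete" if every coanalytic subset of the Cantor set is a continuous preimage of it. Such a set is not Borel, or even analytic.

(6.1) **Theorem.** The consistent priors form a complete coanalytic set. Moreover, any analytic set which contains all the consistent priors also contains a prior that is inconsistent at some $\theta$ with all coordinates positive.

So a Borel condition on the prior which is sufficient for consistency cannot be necessary, and one which is necessary cannot be sufficient.

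The second theorem is about null sets in the sample space. For a finite die, the Diaconis–Freedman inequality has none. Theorem (2.8) shows that finitely many of the counts can be altered freely. But the null set cannot be removed altogether.

(6.2) **Theorem.** Let $x_1,x_2,\ldots$ be any sequence with infinitely many distinct values. There is a consistent prior whose Bayes estimate of $\theta_1$, computed along this sequence, has upper limit 1.

## 7. Proofs of the impossibility theorems

Both theorems come from one construction. The prior inspects the counts, starting at the largest side seen and working down. It is fooled only if all of them fall in prescribed windows.

A "plan" specifies, for each level $m\ge2$, a positive integer $n_m$ and integer windows $0\le u_l\le v_l$ for the sides $l=2,\ldots,m$. The windows depend on $m$. Let $M$ be a set of levels, called active. Say time $n$ is an "$i$-hit" if $m=\max(X_1,\ldots,X_n)$ is active, and $u_l\le N_l\le v_l$ for all $l$ with $i<l\le m$.

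(7.1) **Proposition.** Fix a plan. There are priors $\mu^M$, depending continuously on $M$ in the product topology, with the following properties.

a) At a 1-hit with maximum $m$ and $n\le n_m$, the Bayes estimate of $\theta_1$ is at least $1-3/m$.

b) Let $\theta$ have infinite support. Consider a sample sequence with $p_n\to\theta$ which has only finitely many $i$-hits, for each $i$. Then $\hat\theta_n\to\theta$.

c) $\mu^M$ is consistent at every $\theta$ with finite support.

**Construction.** Let $D_m$ be the Dirichlet distribution on the sides $1,\ldots,m$, with parameters $2^{-1},\ldots,2^{-m}$. So $D_1$ puts everything on side 1. There is a $d_m\in(0,1)$ such that $D_m$ gives probability at least $d_m^n$ to every sample of size $n$ from these sides.

Fix a level $m$. Define $r_2=1$ and $r_{j+1}=r_j+4r_jv_j$. For $2\le j\le m+1$, then,

$$r_j=1+\sum_{2\le l<j}4r_lv_l.\qquad\text{Put}\quad Z_j=\sum_{2\le l<j}4r_lN_l .$$

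Let $0<\epsilon\le1/m^2$. The prior $\lambda_m$ is a mixture of the following $2m$ components, all confined to the sides $1,\ldots,m$. The weights listed are to be normalized.

- *The trap*, of index 1, has weight 1. It sets $q_l=\epsilon^{4r_l}$ for $2\le l\le m$, and gives the remaining mass to side 1.
- *Two exits* of index $j$, for each $j=2,\ldots,m$. Both set $q_l=\epsilon^{4r_l}$ for $j<l\le m$. The upper exit sets $q_j=\epsilon^{2r_j}$ and has weight $\epsilon^{r_j(1+2v_j)}$. The lower exit sets $q_j=\epsilon^{6r_j}$ and has weight $\epsilon^{r_j(1-2u_j)}$. Both divide the remaining mass among the sides $1,\ldots,j-1$ according to $D_{j-1}$.
- *The guard*, of index $m+1$, is $D_m$. It has weight $\epsilon^{r_{m+1}}$.

The "remaining mass" is always at least $1-1/m$.

Fix a sample with maximum $m$, and let $\epsilon\to0$. For each component, the listed weight times the probability of the sample is asymptotic to a positive constant times $\epsilon^{Z_{m+1}-\sigma}$. The integer $\sigma$ is the "score":

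$$\sigma=\begin{cases}0&\text{for the trap,}\\ Z_j-r_j+2r_j(N_j-v_j)&\text{for the upper exit of index }j,\\ Z_j-r_j+2r_j(u_j-N_j)&\text{for the lower exit of index }j,\\ Z_{m+1}-r_{m+1}&\text{for the guard.}\end{cases}$$

So the posterior concentrates on the components with the top score. There are two facts to record.

(7.2) If all the counts are in their windows, the trap alone has the top score.

Indeed, then $Z_j\le r_j-1$ for all $j$, so the other scores are negative.

(7.3) If $N_j$ is outside its window, no component of index less than $j$ has the top score.

Indeed, one exit of index $j$ scores at least $Z_j+r_j>0$. An exit of index $i<j$ scores at most $(Z_i+2r_iN_i)+2r_iv_i\le Z_j+r_j-1$.

Put $\beta_m=2r_{m+1}+2$ and $C_m=\max(n_m,m\beta_m)$. Call a sample with maximum $m$ "short" if $n\le C_m$. There are finitely many short samples at each level.

Next, choose $\epsilon=\epsilon_m$ and level weights $w_m$ by induction, starting from $w_2=1/2$ and $\epsilon_1=1$. Given $w_m$, take

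$$\epsilon_m\le\min(\epsilon_{m-1},\ w_m,\ d_m^m,\ 1/m^2)$$

so small that, for each short sample at level $m$, the posterior from $\lambda_m$ gives the components with the top score mass at least $1-1/m$. Then take $0<w_{m+1}\le w_m/2$ so small that $2mw_{m+1}/w_m$ is less than the probability of each such sample, under $\lambda_m$ and under $D_m$. None of this depends on $M$. Finally, let

$$\mu^M\ \propto\ \sum_{m\in M}w_m\lambda_m+\sum_{m\notin M}w_mD_m. \tag{7.4}$$

At an inactive level, $D_m$ still counts as the guard, with index $m+1$. The total mass in (7.4) is at most 1 and does not depend on $M$. Continuity in $M$ is clear.

**Proof.** Given a sample with maximum $m$, the levels below $m$ have posterior mass 0. If the sample is short, the levels above $m$ have posterior mass at most $1/m$.

*Claim a).* By (7.2), the trap at level $m$ has posterior mass at least $1-2/m$. It makes $q_1\ge1-1/m$.

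*Claim b).* The sample maximum $m$ tends to infinity. Fix $i$. We first show that the components of index at most $i$, from all levels, have posterior mass tending to 0.

Take $n$ so large that $m>i$ and there are no more $i$-hits. Suppose the sample is short. If $m$ is inactive, it has no components of index at most $i$. If $m$ is active, some $N_j$ with $j>i$ is outside its window, and (7.3) applies. Either way, the mass in question is at most $2/m$.

Suppose the sample is not short. Fix a side $l>i$ with $\theta_l>0$; for large $n$, $m\ge l$. Each component of index at most $i$, at level $m$ or above, has $q_l\le\epsilon_m$. So together they contribute at most $\epsilon_m^{N_l}$ to the probability of the sample under the right side of (7.4).

Compare this with the guard at level $m$. The listed weights are each at most $\epsilon_m^{-r_{m+1}}$, and there are $2m\le1/\epsilon_m$ of them. Also $w_m\ge\epsilon_m$. So the guard has weight at least $\epsilon_m^{\beta_m}$ in (7.4). Since $n>m\beta_m$, it contributes at least

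$$\epsilon_m^{\beta_m}d_m^n\ge\epsilon_m^{2n/m}.$$

The mass in question is therefore at most $\epsilon_m^{N_l-2n/m}$. This tends to 0, because $N_l/n\to\theta_l>0$ and $m\to\infty$.

Now consider a component of index greater than $i$, at level $m$ or above. Its posterior mean for $q_i$ is at least $(1-1/m)N_i/(n+1)$, by the usual formula for the Dirichlet. So $\liminf\hat\theta_{n,i}\ge\theta_i$ for every $i$. Both vectors sum to 1, so $\hat\theta_n\to\theta$.

*Claim c).* If $\theta$ lives on $1,\ldots,m$, then $D_m$ charges every entropy neighborhood of $\theta$. Use (8.1). $\square$

**The proof of (6.2)**

For each $d\ge2$, choose a time by which the given sequence has shown at least $d$ distinct values. Arrange that the maxima $m_d$ at these times are strictly increasing. Let $M=\{m_d\}$. At level $m=m_d$, let $n_m$ be the chosen time, and let each window be a single point, namely the count of that side in the given sequence at that time. The rest of the plan is immaterial. By (7.1a), the estimate of $\theta_1$ along the given sequence has upper limit 1.

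It remains to prove consistency. Let $\theta$ have infinite support, and fix $i$. For $d>i$, select $d-i$ sides greater than $i$ whose planned counts at level $m_d$ are positive. Use the Poisson processes of section 5. If level $m_d$ ever gives an $i$-hit, then at the moment when the last of the selected sides reaches its planned count, all the others are exactly at theirs.

A Poisson variable takes a specified positive value with probability at most $1/e$. By independence, and a union bound over which side is last, the chance of a hit is at most $(d-i)e^{-(d-i-1)}$. This is summable in $d$. Each level is the maximum for only finitely many $n$, so almost surely there are only finitely many $i$-hits. Now use (7.1b), (7.1c) and (2.6). $\square$

**The proof of (6.1)**

The set of triples (prior, parameter, sample sequence) for which $\hat\theta_n$ is defined and tends to $\theta$ is Borel. So the $P_\theta$-probability of convergence is a Borel function of $(\mu,\theta)$. By (2.6), the inconsistent priors are the projection of a Borel set.

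A "tree" will be a family of finite sets of positive integers, closed under taking initial segments. A "branch" is an infinite set all of whose finite initial segments are in the tree. In the product topology, the trees without a branch form a complete coanalytic set. See Kechris (1995, 27.1); his trees consist of finite sequences, which correspond to finite sets by listing the gaps.

Both assertions will follow from a continuous map $T\to\mu_T$ with two properties. If $T$ has no branch, $\mu_T$ is consistent. If $T$ has a branch, $\mu_T$ is inconsistent at a $\theta$ with all coordinates positive.

For any set $s$ of positive integers, let $\gamma_l(s)=1/64$ if $l=2j+1$ with $j\in s$, and $\gamma_l(s)=1$ otherwise. Assign to a finite nonempty $s$ the level

$$m=m(s)=\sum_{j\in s}4^{j+1}.$$

Distinct sets get distinct levels. Let $t=\max s$ and $n_m=2^m$. The window for side $l$ is

$$\big[\gamma_l(s)2^{m-l-1},\ \gamma_l(s)2^{m-l+1}\big]\ \text{ if } 2\le l\le2t+1,\qquad [0,2^m]\ \text{ if }2t+1<l\le m.$$

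The endpoints are integers. Complete the plan arbitrarily. Let $\mu_T=\mu^M$, where $M=\{m(s):\emptyset\ne s\in T\}$. This is continuous in $T$.

*Suppose $T$ has a branch $A$.* Let $\theta_l=\gamma_l(A)2^{-l}$ for $l\ge2$, and give the rest of the mass to side 1. Then $1/2\le\theta_1\le3/4$. Let $s$ be an initial segment of $A$, with $m=m(s)$ and $n=2^m$. Since $m$ is even, $\theta_m=2^{-m}$. The chance that the sample maximum is exactly $m$ is at least

$$(1-2^{-m})^n\big[1-(1-2^{-m})^n\big]\ge\tfrac14(1-e^{-1})>\tfrac18 .$$

The $2t$ counts $N_2,\ldots,N_{2t+1}$ have means at least $2^{m-2t-7}$, and $m\ge4^{t+1}$. By Chebyshev's inequality, they are all within a factor 2 of their means, with probability tending to 1 as $s$ grows. So, with probability at least $1/8$, infinitely many of the times $n_m$ are 1-hits at level $m$. By (7.1a), $\mu_T$ is inconsistent at $\theta$.

*Suppose $T$ has no branch.* Let $\theta$ have infinite support, and fix $i$. By (7.1) and (2.6), it is enough to show that almost surely there are only finitely many $i$-hits.

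Consider the $j$ with $\theta_{2j}+\theta_{2j+1}>0$. Let $f_j=\theta_{2j+1}/(\theta_{2j}+\theta_{2j+1})$, and $A=\{j:f_j<.07\}$. Call $(j,y)$ "bad" if, among the first $y$ rolls which land in $\{2j,2j+1\}$, the fraction landing on $2j+1$ differs from $f_j$ by more than $.03$. By Hoeffding's inequality, this has probability at most $2e^{-.0018y}$. So almost surely there are only finitely many bad pairs with $y\ge j$.

Now consider an $i$-hit at level $m(s)$, with $t=\max s$, and let $i<j\le t$. The number of rolls in $\{2j,2j+1\}$ is $y\ge2^{m-2t-1}\ge t\ge j$. By the windows, the fraction on $2j+1$ is at most $1/33$ if $j\in s$, and at least $1/9$ if $j\notin s$. When $t$ is large, none of these pairs $(j,y)$ is bad. Therefore

$$s\cap(i,t]=A\cap(i,t].$$

Suppose there were infinitely many $i$-hits. The sample maximum tends to infinity, so there would be sets $s\in T$ satisfying this equation with $t$ arbitrarily large. Infinitely many of them have the same intersection $s_0$ with $[1,i]$. These are initial segments of $s_0\cup(A\setminus[1,i])$, which is then a branch of $T$. This is a contradiction. $\square$

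## 8. Some facts about durable positivity

The proof of (2.6) showed that durable positivity at a single $\theta$ implies consistency at that $\theta$. The first two remarks show that the classical conditions are special cases.

(8.1) **Remark.** Suppose Schwartz's condition holds at $\theta$: that is, $\mu\{K(\theta,\cdot)<\delta\}>0$ for all $\delta>0$. Then $\mu$ is durably positive at $\theta$, and hence consistent there.

**Proof.** Fix $k$ and write $\tau=\tau_k$. Let $\Lambda_n(q)$ be the product of $q_{X_j}/\theta_{X_j}$ over the skeleton. Let $Y_n$ be the number of outliers after the pilot sample. By independence, $\tau^{Y_n}\Lambda_n(q)$ has expectation at most 1, with the convention $0^0=1$. By Markov's inequality and the Borel–Cantelli lemma, almost surely

$$\limsup\frac1n\log\int\Lambda_n\,d\mu\le-\tau\log\tau .$$

If $K=K(\theta,q)<\delta$, then $-\tau\le K_k(\theta,q)\le\delta-\tau\log\tau$, by the log-sum inequality. So $K_k<h$, provided $\delta<h/2$ and $k$ is large. For such $q$, the strong law gives

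$$\frac1n\log\Lambda_n(q)\to-K+\Big(1-\frac1k\Big)K_k\ge-\delta-\tau .$$

By Fubini's theorem and Fatou's lemma, the lower limit in (2.5) is at least $-\delta-\tau+\tau\log\tau$. Let $\delta\to0$ and $k\to\infty$. $\square$

(8.2) **Remark.** Suppose $\mu$ lives on the $q$'s with infinite support, and is conditionally $\phi$-positive in the following sense. For each $k$, given the normalized tail $(q_i/\sum_{l>k}q_l)_{i>k}$, the conditional law of $(q_1,\ldots,q_k)$ gives each nonempty relatively open subset $V$ of its simplex mass at least $\phi_k(V)>0$, where $\phi_k(V)$ does not depend on the tail. Then $\mu$ is durably positive everywhere. In particular, this covers full-support priors with independent stick-breaking fractions, which are tail-free.

**Proof.** The likelihood of the skeleton is a function of the normalized tail, times

$$f=q_1^{m_1}\cdots q_k^{m_k}(1-q_1-\cdots-q_k)^{m_0}\le1 .$$

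Here $m_1,\ldots,m_k$ are the skeleton counts, and $m_0$ is the number of outliers. So $\nu_{n,k}\{(q_1,\ldots,q_k)\in V\}\ge\phi_k(V)\inf_Vf$. Let $V$ shrink to $(\theta_1,\ldots,\theta_k)$. The lower limit in (2.5) is at least

$$\frac1k\sum_{i\le k}\theta_i\log\theta_i+\tau_k\log\tau_k\ \ge\ -\frac{\log(k+1)}k+\tau_k\log\tau_k,$$

which tends to 0. $\square$

(8.3) **Remark.** The proof of (2.6) uses atoms in an essential way: one more observation on side $i$ multiplies the posterior by exactly $q_i$. For continuous data there is no such identity, and nothing is claimed here. It would be interesting to know what additional hypothesis makes consistency imply the exponent $g(h)$ on the line.
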